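# Reversing the Curse of Dimensionality: Randomly Compressed Data Are Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang and Sangrey (2018) proposed that a random, data-independent compression can replace smoothness assumptions in multivariate density estimation. We prove that it does for the compressed series. Take a bounded vector of $D$ series whose density is at most $M^D$ and is otherwise arbitrary, and multiply it by a Gaussian matrix with a fixed number of rows, $d$. For most matrices, the resulting law is within $e^{-cD}$ in total variation of a Gaussian location mixture whose component variance does not depend on $D$. The exponential order is optimal, whereas existing central limit theorems for projections have polynomial errors. Consequently, given $T$ periods and $D\ge C\log T$ series, the compressed marginal density needs $O((\log T)^d)$ mixture components and the transition density needs $O((\log T)^{2d})$. We determine the minimax Hellinger rates for estimating both from the compressed data. For $d=1$ they are exactly $\sqrt{\log T}/\sqrt T$ and $\log T/\sqrt T$. For independent data, a Dirichlet process mixture posterior attains the marginal rate up to a factor $\sqrt{\log T}$.

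**Keywords:** Curse of Dimensionality, Random Projections, Gaussian Mixtures, Transition Density, Minimax Rates, Bayesian Nonparametrics

**JEL Codes:** C11, C14, C32, C55

## 1 Introduction

Guarantees for nonparametric density estimators rest on smoothness, and the smoothness needed for a given rate grows with the number of series (Stone 1980). Gaussian mixtures with a fixed component variance can be estimated at nearly the parametric rate (Ghosal and van der Vaart 2001). However, they are analytic, and there is usually no reason to believe that the data follow one.

Chang and Sangrey (2018) suggested that randomness supplied by the econometrician could provide that reason. They compress the sample with an operator drawn independently of the data. They argue that, for most draws, order $\log T$ Gaussian components represent the marginal density and order $(\log T)^2$ represent the transition density. The rates they state are $\sqrt{\log T}/\sqrt T$ and $\log T/\sqrt T$.

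For the density of the original vector, such rates cannot hold uniformly. Finite Gaussian mixtures are dense in $L_1$, and Fano's inequality applies conditionally on any randomization that is independent of the data. We therefore use none of their theorems. We take up the question behind them: does random compression by itself create a parsimonious mixture structure?

We show that it does, if we compress across series and study the compressed process. Let $y_t=\Theta x_t$, where $\Theta$ is a $d\times D$ Gaussian matrix that is drawn once and then held fixed. One can think of $y_t$ as the returns on $d$ random portfolios. Our main theorem says that, for most $\Theta$, the law of $y_t$ is exponentially close to the law of

$$\text{some random vector}\;+\;\text{independent }N(0,sI_d)\text{ noise},$$

where $s>0$ does not depend on $D$. The same holds for the pair $(y_{t-1},y_t)$. No noise has been added to the data. The density of $x_t$ can be nowhere continuous, and the series can be strongly dependent.

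The exponential accuracy is what makes the result useful for estimation. An error that is polynomial in $1/D$ is negligible in a sample of size $T$ only if $D$ is a power of $T$. Ours is negligible once $D$ is a multiple of $\log T$. In that regime, for a single portfolio, the component counts and rates that Chang and Sangrey proposed are valid, and the rates cannot be improved.

Section 2 explains the argument and Section 3 discusses earlier work. Section 4 gives the assumptions. Section 5 states the representation theorems, Section 6 the rates, and Section 7 the estimator. Section 8 concludes. The proofs are in the appendices.

## 2 Intuition

It is easy to see why a random projection is smooth. Let $g$ be standard Gaussian and let $X,\widetilde X$ be independent copies of a vector in the unit ball. At frequency $\xi$, the squared modulus of the characteristic function of $g'X$, averaged over $g$, equals $\mathbb E\exp(-\xi^2|X-\widetilde X|^2/2)$. In high dimension two draws are almost never close, so this decays like a Gaussian.

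Being a mixture is a stronger property. The density $y^2e^{-y^2/2}/\sqrt{2\pi}$ has Gaussian Fourier decay, yet it is a positive distance from all mixtures with any given component variance. We must show that the density stays *nonnegative* when a Gaussian factor is removed from its characteristic function.

Concentration of measure shows that the negative part is at most $e^{-E}$, for a large constant $E$. The new step is that this bound improves itself.

- Near the center of the distribution, giving back a little of the removed variance spreads enough positive mass to cancel an error of $e^{-E}$. This works out to a distance $\rho\asymp\sqrt E$.
- Farther out, an exponential tilt of size $\rho$ reduces the error by a factor $e^{-\rho^2}$. It also turns the problem into a mixture of problems of the same type.

We can afford about $\sqrt D/\rho$ tilts. Together they replace $E$ by a multiple of $\sqrt{ED}$, and repeating the argument drives $E$ up to order $D$.

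## 3 Literature Review

The closest literature studies typical projections. Sudakov (1978) and Diaconis and Freedman (1984) showed that most projections of weakly correlated data are nearly Gaussian. Quantitative and scale-mixture versions include Dasgupta, Hsu, and Verma (2006), Meckes (2012), Reeves (2017), and Bobkov, Chistyakov, and Götze (2018). Wee and Tatikonda (2023) let the inner product of two independent draws concentrate away from zero. See Arnese and Lacker (2026) for recent work on typical marginals. The qualitative antecedent of a general location mixture is the representation of exchangeable Gram matrices by Dovbysh and Sudakov (1982). To our knowledge, the errors in this literature are at best a fixed power of $1/D$. We let the mixing measure be arbitrary and obtain an exponential error, with no concentration assumption on norms or inner products.

Several of our tools have known sources. The Fourier calculation in Section 2 is the method of Kaufman (1968) and Peres and Schlag (2000). Splitting a measure into concentrated pieces follows the spirit of Austin (2018) and Eldan (2020). Studying an inner product on large product sets, or rectangles, comes from communication complexity, where Chakrabarti and Regev (2012) and Rao and Yehudayoff (2022) prove anti-concentration. Our tilting step combines Cramér's change of measure with a Hubbard–Stratonovich decoupling.

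On the statistical side, Guhaniyogi and Dunson (2015) and Koop, Korobilis, and Pettenuzzo (2019) compress across variables in parametric models. When the truth is assumed to be a Gaussian mixture, Ghosal and van der Vaart (2001) give posterior rates and Kim and Guntuboyina (2022) give minimax lower bounds. We borrow the moment matching of the former. Our estimator uses the tests of Birgé (2006) and Baraud and Birgé (2018) and a volume argument of Compton et al. (2026).

## 4 Data Generating Process

**Definition 1** (Data Generating Process). A stationary process $\{x_t\}$ in $\mathbb R^D$ belongs to $\mathcal P_D(M,\tau)$ if the following hold.

1. $|x_t|^2\le D$.
2. The density of $x_t$ is at most $M^D$, and the density of $(x_{t-1},x_t)$ is at most $M^{2D}$.
3. Together with some latent state in a Polish space, $x_t$ forms a stationary Markov chain. From every starting point, its law after $\tau$ steps is within $1/4$ of stationarity in total variation.

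For example, $x_t$ can be any suitably bounded function of a uniformly ergodic state, plus bounded idiosyncratic errors that are independent with densities at most $M$. It can also be drawn independently and uniformly from an arbitrary measurable subset of $[-1,1]^D$ with volume $M^{-D}$.

**Definition 2** (Compressed Data). Fix $d$. Let $\Theta$ be a $d\times D$ matrix of independent $N(0,1/D)$ entries, independent of the data. We observe $\Theta$ and $y_t=\Theta x_t$ for $0\le t\le T$.

We treat two cases together. In the marginal case, $\ell=1$ and $Y_t=y_t$. In the transition case, $\ell=2$ and $Y_t=(y_{t-1},y_t)$. In both, $k=\ell d$ and $p_\Theta$ is the density of $Y_t\in\mathbb R^k$ *given* $\Theta$.

We write $\phi_s$ for the $N(0,sI)$ density and $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. The loss for a transition density is

$$h_{\rm tr}^2(\hat p,p_\Theta)=\int h^2\big(\hat p(\cdot\mid y_0),\,p_\Theta(\cdot\mid y_0)\big)\,p_\Theta(y_0)\,dy_0 .$$

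## 5 Sieve Construction

### 5.1 Setting up the Problem

The representation needs only that the data avoid small neighborhoods. For an $n\times k$ matrix $A$, let $\|A\|$ be the Frobenius norm and $\sigma(A)=\min_{|\xi|=1}|A\xi|$.

**Definition 3** (Spread Matrix). Let $L\ge1$. A random $n\times k$ matrix $X$ is *$(L,N)$-spread* if $\|X\|\le1$ and

$$\Pr\big(\sigma(X-X_0)\le\epsilon\big)\le(L\epsilon)^N$$

for all $\epsilon>0$ and all $X_0$ in the closed convex hull of the range of $X$.

For $k=1$, this bounds the probability of balls. Thus $N$ is an intrinsic dimension, and the ambient dimension $n$ plays no role.

### 5.2 Representing a Random Projection

**Theorem 1** (Representing a Random Projection). *Fix $k$ and $L$, and let $s=1/(32e^2L^2)$. There are $c,C>0$, depending only on $k$ and $L$, with the following property. Let $X$ be $(L,N)$-spread, and let $u$ be a random vector in $\mathbb R^k$ with $|u|\le1$, possibly dependent on $X$. For fixed $g\in\mathbb R^n$, let $P_g$ be the law of $u+X'g$. Then there are probability measures $G_g$ on $\mathbb R^k$ such that*

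$$\mathbb E_{g\sim N(0,I_n)}\big\|P_g-G_g*\phi_s\big\|_{TV}\le Ce^{-cN}.$$

The offset $u$ means that the theorem also covers random perturbations of a projection chosen in advance.

The exponential order is optimal. Let $u=0$ and let $X$ be uniform on the unit ball of $\mathbb R^N$, so that $X$ is $(1,N)$-spread. Then $P_g$ lives on $[-|g|,|g|]$. Every $G*\phi_s$ puts mass at least $\Pr(N(0,s)>|g|)$ outside this interval. With probability at least $1/2$ we have $|g|^2\le2N$, and that mass is then at least $e^{-CN}$.

### 5.3 Representing the Marginal and Transition Densities

From here on, $s,c,C$ are positive constants that depend only on $M$ and $d$, and in Section 6 also on $\tau$ and the prior. We take $T\ge C$. Any fixed smaller variance can be used in place of $s$, at the price of changing the constants.

**Corollary 1.1** (Representing the Compressed Density). *For every process in $\mathcal P_D(M,\tau)$, there are probability measures $G_\Theta$ with $\mathbb E\|p_\Theta-G_\Theta*\phi_s\|_1\le Ce^{-cD}$.*

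**Theorem 2** (Finite Mixture Representation). *Let $\mathcal G_T$ be the set of mixtures $\sum_{j\le K}w_j\phi_s(\cdot-\theta_j)$ with $K\le C(\log T)^k$ and $|\theta_j|\le C\sqrt{\log T}$. Suppose $D\ge C\log T$. For every process in $\mathcal P_D(M,\tau)$, with probability at least $1-1/T$ with respect to $\Theta$,*

$$\min_{q\in\mathcal G_T}\|p_\Theta-q\|_1\le T^{-3}.$$

For $\ell=2$, conditioning $q$ on $y_{t-1}$ gives a Gaussian mixture for $y_t$ whose weights depend on $y_{t-1}$. For independent data, $(y_1,\dots,y_T)$ is within $T^{-2}$ in total variation of a sample from a finite Gaussian mixture. Any high-probability guarantee that is uniform over such mixtures therefore carries over to the compressed data.

## 6 Convergence Rates

### 6.1 Minimax Rates

**Theorem 3** (Rates for the Marginal and Transition Densities). *Suppose $D\ge C\log T$, and let $\hat p\in\mathcal G_T$ be the estimator of Section 7. For every process in $\mathcal P_D(M,\tau)$, with probability at least $1-2/T$ with respect to $\Theta$ and the data,*

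$$h(\hat p,p_\Theta)\le C\frac{(\log T)^{d/2}}{\sqrt T}\quad(\ell=1),\qquad h_{\rm tr}(\hat p,p_\Theta)\le C\frac{(\log T)^{d}}{\sqrt T}\quad(\ell=2).$$

**Theorem 4** (Matching Lower Bounds). *Suppose $M\ge2$, $\tau\ge3$, and $D\ge C\log T$. Fix $\ell\in\{1,2\}$ and any estimator based on $(\Theta,y_0,\dots,y_T)$, possibly randomized. For some process in $\mathcal P_D(M,\tau)$, its loss in Theorem 3 is at least $c(\log T)^{\ell d/2}/\sqrt T$ with probability at least $1/8$.*

### 6.2 Contraction Rates

Because the mixing measure in Theorem 1 is nonnegative, an ordinary Dirichlet process mixture is, in effect, correctly specified for compressed data.

**Theorem 5** (Contraction Rate of the Marginal Density). *Let $\ell=1$ and let the $x_t$ be independent. Model $y_1,\dots,y_T$ as draws from $G*\phi_s$, where $G$ has a Dirichlet process prior with base measure $\alpha_0N(0,I_d)$. Then the posterior satisfies*

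$$\mathbb E\,\Pi\left(h(G*\phi_s,p_\Theta)>C\frac{(\log T)^{(d+1)/2}}{\sqrt T}\;\Big|\;y_1,\dots,y_T\right)\to0,$$

*uniformly over $D\ge C\log T$ and over independent processes in $\mathcal P_D(M,\tau)$.*

## 7 Estimation Strategy

Let $A_T=C_1\sqrt{\log T}$ and $J_T=\lceil C_2\log T\rceil$, with constants fixed in Appendix B.4. Let $\mathcal S_T$ be the set of densities that are polynomials of degree at most $J_T$ on $\{|y|\le2A_T\}$ and vanish elsewhere. Put $\epsilon_T^2=(\log T)^k/T$. Let $\mathcal N$ be a maximal subset of $\mathcal S_T$ whose pairwise Hellinger distances exceed $\epsilon_T$.

For $q,q'\in\mathcal N$, define

$$\psi_{q,q'}=\frac{\sqrt{q'}-\sqrt q}{\sqrt{q'}+\sqrt q},$$

with $0/0=0$. Say that $q'$ *beats* $q$ if $\sum_{t=1}^T\psi_{q,q'}(Y_t)\ge0$. Choose $\tilde p$ to minimize $\max\{h(q,q'):q'\text{ beats }q\}$ over $q\in\mathcal N$. The estimator $\hat p$ is a member of $\mathcal G_T$ closest to $\tilde p$ in $h$.

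## 8 Conclusion

A random projection of a high-dimensional bounded density is a Gaussian mixture up to an exponentially small error. For compressed data, the mixture model is therefore a consequence of the compression, and logarithmically many series suffice for nearly parametric rates.

The results concern the compressed process and do not recover the $D$-dimensional density. We have not optimized the constants, and the estimator of Section 7 is not computationally efficient. We leave open whether Theorem 1 holds for discrete compression matrices, and whether it holds when $k$ is proportional to $N$.

## Appendix A Measure Concentration

### A.1 Rectangles

Let $X$ be $(L,N)$-spread on a probability space $(\mathcal X,\mu)$, and let $\gamma=N(0,I_n)$. Set

$$r=\frac1{eL},\quad s_0=\frac{r^2}{16},\quad\lambda=\frac N{16},\quad\kappa=\epsilon_0N,\quad\Omega^2=\frac\kappa{2k},\quad\mathcal Q=[-\Omega,\Omega]^k .$$

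The constant $\epsilon_0\le r^2/512$ is chosen in Appendix B.3. We assume that $N$ is large given $(k,L,\epsilon_0)$, since Theorem 1 is trivial for bounded $N$. Until Appendix B.3, $s$ is a free variable.

A *rectangle* $R=(f,b,u,a)$ consists of a nonnegative $f\in L_2(\mu)$, a bounded measurable $b\ge0$ on $\mathbb R^n$, an arbitrary measurable $u:\mathcal X\to\mathbb R^k$, and a scale $a>0$ with $a^2\in[1/2,1]$. It carries the measure $dR=f\,d\mu\otimes b\,d\gamma$ and the variable $S=u+aX'g$. Its *mass* and *cost* are

$$\mathsf m=\|f\|_{L_1(\mu)}\|b\|_{L_1(\gamma)},\qquad \mathsf c=\|f\|_{L_2(\mu)}\|b\|_\infty .$$

We ignore rectangles of mass zero, and we call $R$ *thick* if $\mathsf c\le e^\kappa\mathsf m$. For $s\le s_0$, define

$$\Phi(\zeta)=\int e^{\zeta\cdot S}dR,\qquad q_s(y)=\frac1{(2\pi)^k}\int_{\mathcal Q}\Phi(i\xi)\,e^{s|\xi|^2/2-i\xi\cdot y}\,d\xi .$$

The real function $q_s$ is a band-limited deconvolution of the law of $S$, and it is linear in that law. For $\Delta>0$,

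$$q_s*\phi_\Delta=q_{s-\Delta}.\tag{1}$$

Since $|\xi|^2\le\kappa/2$ on $\mathcal Q$, we have $|q_s|\le e^{\kappa/2}\mathsf m$. Hence

$$|q_s|\le e^{-\kappa/2}\mathsf c\quad\text{if $R$ is not thick.}\tag{2}$$

### A.2 Two Decompositions

**Lemma 1** (Decomposing the Data). *Every probability measure $\nu$ on $\mathcal X$ is a finite sum $\sum_jw_j\nu_j$, $w_j>0$, plus a nonnegative remainder of mass at most $e^{-\lambda}$. Each $\nu_j\le e^{3\lambda}\nu$ is a probability measure, and with $\bar X_j=\int X\,d\nu_j$,*

$$\int e^{\langle W,X-\bar X_j\rangle}d\nu_j\le e^{\|W\|^2/(2\lambda)}\quad\text{for all }W.\tag{3}$$

*Proof.* Let $\nu'\le\nu$ be the part not yet used, and suppose its mass $m$ exceeds $e^{-\lambda}$. Let $W_*$ maximize $\log\int e^{\langle W,X\rangle}d\nu'-\|W\|^2/(2\lambda)$, and let $\nu_j\propto e^{\langle W_*,X\rangle}\nu'$. The first-order condition is $W_*=\lambda\bar X_j$. Comparing the objective at $W_*+W$ and $W_*$ gives (3).

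Since $\|W_*\|\le\lambda$, we have $\nu_j\le e^{2\lambda}\nu'/m\le e^{3\lambda}\nu$. Remove $me^{-2\lambda}\nu_j$ from $\nu'$ and repeat. The remaining mass decreases geometrically. □

**Lemma 2** (Decomposing the Projection). *Let $b\ge0$ be bounded and let $A>1$. Then $b\gamma$ is the sum of a remainder $b_\infty\gamma$ and finitely many measures $b_j\gamma$ translated by vectors $v_j$. Here $0\le b_\infty\le b$, $b_j\ge0$, and*

$$\|b_\infty\|_1\le\frac{\|b\|_1}A,\qquad\sum_j\|b_j\|_\infty\le2A\|b\|_\infty,\qquad|v_j|^2\le2\log\frac{A\|b\|_\infty}{\|b\|_1},$$

$$\int e^{w\cdot(g-v_j)}b_j\,d\gamma\le2e^{|w|^2}\|b_j\|_1\quad\text{for all }w.\tag{4}$$

*Proof.* Let $b'\le b$ be the part not yet used, and suppose $\|b'\|_1>\|b\|_1/A$. The continuous function

$$J(v)=e^{-|v|^2}\int e^{v\cdot g}b'\,d\gamma=e^{-|v|^2/2}\int b'\,dN(v,I)$$

is at most $e^{-|v|^2/2}\|b\|_\infty$, so it has a maximizer $v$. Let $\nu=b'N(v,I)$. The inequality $J(v)\ge J(0)$ gives the bound on $|v|$ and shows that $\nu(\mathbb R^n)\ge\|b\|_1/A$. The inequality $J(v+w)\le J(v)$ gives

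$$\int e^{w\cdot(g-2v)}d\nu\le e^{|w|^2}\nu(\mathbb R^n).$$

These bounds do not depend on the step. Hence one ball $\mathcal B$ and one constant $\Lambda$ satisfy $\nu(\mathcal B)\ge\nu(\mathbb R^n)/2$ and $\mathbf 1_{\mathcal B}\nu\le\Lambda b'\gamma$ at every step.

Remove $\mathbf 1_{\mathcal B}\nu/\Lambda$. It is the translate by $v_j=v$ of $b_j\gamma$, where $b_j=(b'\mathbf 1_{\mathcal B})(\cdot+v)/\Lambda$, and it satisfies (4). We have $\|b_j\|_\infty\le\|b\|_\infty/\Lambda$ and $\|b_j\|_1\ge\|b\|_1/(2A\Lambda)$. So there are at most $2A\Lambda$ steps, which bounds the sum. □

### A.3 Characteristic Functions

**Lemma 3** (Fourier Bounds). *Let $R$ be thick. There is a nonnegative measure $H$ of mass at most $\mathsf m$, with Fourier transform $\hat H$, such that for $\xi\in\mathcal Q$ and an absolute constant $C$,*

$$|\Phi(i\xi)|\le3\mathsf m\,e^{-s_0|\xi|^2},\qquad\big|\Phi(i\xi)-\hat H(\xi)e^{-s_0|\xi|^2}\big|\le\mathsf m\big(C|\xi|\sqrt{\epsilon_0}+2e^{-\lambda}\big).$$

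*Proof.* Normalize so that $\|f\|_1=\|b\|_1=1$. Then $\|f\|_2\le e^\kappa$ and $\|b\|_\infty\le e^\kappa$. Apply Lemma 1 to $\nu=f\mu$, and write $Z=X-\bar X_j$ under $\nu_j$. By Cauchy–Schwarz and Definition 3,

$$\nu_j(\sigma(Z)\le r)\le e^{3\lambda+\kappa-N/2}\le e^{-\lambda}.$$

Thus, up to an error of $2e^{-\lambda}$, $\Phi(i\xi)$ equals

$$\sum_jw_j\int e^{ia\xi\cdot\bar X_j'g}F_j(g)\,b\,d\gamma,\qquad F_j(g)=\int_{\sigma(Z)>r}e^{i\xi\cdot(u+aZ'g)}d\nu_j .\tag{5}$$

*Part 1.* Let $\xi\ne0$, $\mathbf e=\xi/|\xi|$, and $\theta=a^2|\xi|^2/2\le\lambda/8$. Choose an even integer $p\in[\lambda/(8\theta),\lambda/(4\theta)]$. Expand $|F_j|^p$ using independent copies $Z_1,\dots,Z_p$ and integrate over $g$:

$$\int|F_j|^pd\gamma\le\mathbb E\Big[\prod_{i\le p}\mathbf 1\{\sigma(Z_i)>r\}\exp\Big(-\theta\Big|\sum_{i\le p}(-1)^iZ_i\mathbf e\Big|^2\Big)\Big].$$

For any vector $w$ and any $\theta'\ge0$, expanding the square and using (3) gives

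$$\mathbb E\big[\mathbf 1\{\sigma(Z)>r\}e^{-\theta'|w\pm Z\mathbf e|^2}\big]\le e^{-\theta'r^2}e^{-(\theta'-2\theta'^2/\lambda)|w|^2}.$$

Integrate out the $Z_i$ one at a time. The coefficient falls by at most $2p\theta^2/\lambda\le\theta/2$ in total, so $\int|F_j|^pd\gamma\le e^{-p\theta r^2/2}$. Since $\kappa\le\lambda r^2/32$, Jensen's inequality yields

$$\int|F_j|\,b\,d\gamma\le e^{\kappa/p-\theta r^2/2}\le e^{-\theta r^2/4}\le e^{-s_0|\xi|^2}.$$

Also $e^{-\lambda}\le e^{-s_0|\xi|^2}$ on $\mathcal Q$, which proves the first claim.

*Part 2.* By (3), every unit linear functional of $Z$ has variance at most $1/\lambda$. So $F_j$ is Lipschitz with constant $|\xi|/\sqrt\lambda$. Gaussian concentration gives

$$\int|F_j-\gamma(F_j)|\,b\,d\gamma\le e\,\|F_j-\gamma(F_j)\|_{L_\kappa(\gamma)}\le C|\xi|\sqrt{\kappa/\lambda}.$$

Replace $F_j$ in (5) by its mean, $\gamma(F_j)=\int_{\sigma(Z)>r}e^{i\xi\cdot u-a^2|Z\xi|^2/2}d\nu_j$. The result is the Fourier transform of a mixture of Gaussians with total mass at most one. Their covariances satisfy $a^2Z'Z\succeq2s_0I$, so this mixture has the form $H*\phi_{2s_0}$. □

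We record two consequences. With $B=3(2\pi s_0)^{-k/2}$,

$$|q_s|\le B\mathsf m\quad\text{for thick }R,\tag{6}$$

$$|\Phi(i\xi)|\le3\mathsf m\,e^{-s_0|\xi|^2}+e^{-\kappa}\mathsf c\quad\text{for every $R$ and }\xi\in\mathcal Q.\tag{7}$$

### A.4 Tilting

**Lemma 4** (Tilted Rectangles). *Let $\mathbf e$ be a unit vector with $\mathbf e\cdot u\le A$ on $\{f>0\}$. Let $t\ge0$, $\alpha\in(0,1)$, and $\beta=\sqrt{1-\alpha^2}$, with $a^2\beta^2\ge1/2$. The law of $S$ under $e^{t\mathbf e\cdot S}dR$ is a mixture, over $w\sim\pi=N(0,\alpha^2I_n)$, of the laws carried by rectangles $R_w$ of scale $a\beta$. Moreover,*

$$\int\mathsf m(R_w)\,d\pi=\Phi(t\mathbf e),\qquad\int\mathsf c(R_w)\,d\pi\le e^{tA+t^2/2+t^2/(2\alpha^2)}\,\mathsf c(R).$$

*Proof.* The tilt multiplies $f$ by $\exp(t\mathbf e\cdot u+t^2a^2|X\mathbf e|^2/2)$ and replaces $\gamma$ by $N(taX\mathbf e,I)$. The latter is the law of $w+\beta g$, where $w\sim N(taX\mathbf e,\alpha^2I)$ and $g\sim\gamma$ are independent. Let $\Lambda_w(X)$ be the density of $N(taX\mathbf e,\alpha^2I)$ with respect to $\pi$. Define $R_w$ by

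$$f_w=f\,e^{t\mathbf e\cdot u+t^2a^2|X\mathbf e|^2/2}\Lambda_w,\qquad b_w(g)=b(w+\beta g),\qquad u_w=u+aX'w .$$

Fubini's theorem gives the mixture identity and the total mass. The cost bound follows from Cauchy–Schwarz and $\int\Lambda_w^2\,d\pi\le e^{t^2/\alpha^2}$. □

## Appendix B Representation Theory

Let $\mathsf H(s,V,\eta,\delta)$ denote the statement

$$-q_s(y)\le\eta\,\mathsf m+\delta\,\mathsf c\quad\text{for all $y$ and all rectangles with }a^2\ge V.$$

It suffices to check $y=0$, because we can replace $u$ by $u-y$. By (1), the statement remains true when $s$ decreases.

### B.1 Constant Accuracy

**Lemma 5.** *For every $E_0$, there is an $\epsilon_0$ such that $\mathsf H(s_0,\frac12,e^{-E_0},e^{-\kappa/2})$ holds for large $N$.*

*Proof.* By (2), we may assume that $R$ is thick. Compare $q_{s_0}$ with the nonnegative function $H*\phi_{s_0}$ from Lemma 3. For $A\le\Omega$, Fourier inversion bounds their difference by

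$$\mathsf m\int_{|\xi|\le A}\big(CA\sqrt{\epsilon_0}+2e^{-\lambda}\big)e^{s_0A^2/2}d\xi+4\mathsf m\int_{|\xi|>A}e^{-s_0|\xi|^2/2}d\xi .$$

Choose $A$ large, then $\epsilon_0$ small, then $N$ large. □

### B.2 Amplifying the Accuracy

**Proposition 6** (Amplification). *There are $c_0,C_0>0$, depending on $k$ and $L$ but not on $\epsilon_0$, with the following property. Suppose $\mathsf H(s',V,e^{-E},\delta')$ holds, where $s'\le s_0$, $V\ge1/2$, and $\delta'\ge e^{-\kappa/2}$. Let $0<\Delta\le s'$ satisfy $V+\Delta\le1$ and $C_0/\Delta\le E\le c_0\Delta\kappa$. Then*

$$\mathsf H\big(s'-\Delta,\;V+\Delta,\;e^{-E'},\;\delta'e^{5\Delta\kappa}\big)\quad\text{holds with}\quad E'=c_0\Delta^{3/2}\sqrt{E\kappa}.$$

*Proof.* Put

$$s=s'-\Delta,\qquad\rho^2=\frac{\Delta E}{86k},\qquad\alpha^2=\frac\rho{\sqrt\kappa},\qquad\omega=e^{-s_0\Omega^2/4}.$$

Take $c_0$ small, so that $\rho\le\Delta\sqrt\kappa$ and $\rho^2\le\Omega^2/(100k)$. Then take $C_0$ large, so that $\rho$, $E$, and $E'\ge\sqrt{c_0}\,C_0$ exceed any constant needed below.

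We prove that, for $V\le V_1\le1-\alpha^2$ and $\delta\ge\delta'$,

$$\mathsf H(s,V_1,\eta,\delta)\implies\mathsf H\big(s,\;V_1+\alpha^2,\;2e^{-\rho^2}\eta+\omega,\;\delta e^{5\rho\sqrt\kappa}\big).\tag{8}$$

*Part 1: Splitting.* Let $R$ have $a^2\ge V_1+\alpha^2$. By (2), we may assume that it is thick. Apply Lemma 2 with $A=e^{\rho^2}$, and absorb each translation into the offset by setting $u_j=u+aX'v_j$. This splits the law of $S$ into a remainder and the laws carried by the rectangles $(f,b_j,u_j,a)$. Thickness gives $|v_j|\le2\sqrt\kappa$.

Let $U=u_j+aX'v_j$. By (4), at every point of $\mathcal X$ and for every unit vector $\mathbf e$,

$$\int e^{t\mathbf e\cdot(S-U)}b_j\,d\gamma\le2e^{t^2}\|b_j\|_1 .\tag{9}$$

For each $j$, split $f$ into $2k+1$ parts with disjoint supports. On the *central* part, $|U|_\infty\le4\rho$. On each *outlying* part, $\mathbf e\cdot U\le-4\rho$ for one signed coordinate vector $\mathbf e$. In Parts 2 and 3, the symbols $R,\mathsf m,\mathsf c,\Phi,q$ refer to a single such piece.

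*Part 2: Central pieces.* We claim that

$$-q_s(0)\le2\delta'\mathsf c.\tag{10}$$

If $e^{-E}\mathsf m\le\delta'\mathsf c$, this follows from the hypothesis and (1). Otherwise the piece is thick. The hypothesis and (6) then show that $F=q_{s'}+2e^{-E}\mathsf m$ takes values in $[0,(B+2)\mathsf m]$.

By (9), the event $|S-U|_\infty>\rho$ has mass at most $4ke^{-\rho^2/4}\mathsf m\le\mathsf m/2$. So at least half of the mass has $|S|_\infty\le5\rho$, and

$$\int\phi_1(S)\,dR\ge2\mathsf m\,e^{-13k\rho^2}.$$

The left side differs from $q_{-1}(0)=\int q_{s'}\phi_{1+s'}$ only through frequencies outside $\mathcal Q$. These contribute at most $2k\mathsf m\,e^{-\Omega^2/2}$. Hence

$$\int F\phi_{1+s'}\ge\mathsf m\,e^{-13k\rho^2}.$$

The region $|y|^2>60k\rho^2$ contributes at most $(B+2)2^{k/2}\mathsf m\,e^{-14k\rho^2}$ to this integral, which is less than half of the right side. On the complement, $\phi_\Delta\ge e^{-30k\rho^2/\Delta}\phi_{1+s'}$. Since $F\ge0$,

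$$q_s(0)+2e^{-E}\mathsf m=\int F\phi_\Delta\ge\tfrac12\mathsf m\,e^{-43k\rho^2/\Delta}=\tfrac12\mathsf m\,e^{-E/2}.$$

Thus $q_s(0)\ge0$, which proves (10).

*Part 3: Outlying pieces.* Let $0\le t\le\rho$. By (9),

$$\Phi(t\mathbf e)\le2\mathsf m\,e^{t^2-4\rho t}.$$

On this piece, $\mathbf e\cdot u_j\le|v_j|\le2\sqrt\kappa$. So Lemma 4 applies. Its rectangles have squared scale at least $V_1$ and average cost at most $e^{3\rho\sqrt\kappa}\mathsf c$.

The function $\Phi(\zeta)e^{-s\zeta\cdot\zeta/2}$ is holomorphic in the coordinate $\mathbf e\cdot\zeta$ when the real part of that coordinate lies in $(0,\rho)$. It is continuous on the closed strip. By Cauchy's theorem we may move the integral defining $q_s(0)$ from $i\mathcal Q$ to $\rho\mathbf e+i\mathcal Q$. This gives

$$q_s(0)=e^{-s\rho^2/2}\int q_s^{R_w}(s\rho\mathbf e)\,d\pi(w)+\text{boundary terms},$$

where the $R_w$ correspond to $t=\rho$. By $\mathsf H(s,V_1,\eta,\delta)$, the first term is at least

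$$-2\eta e^{-3\rho^2}\mathsf m-\delta e^{3\rho\sqrt\kappa}\mathsf c .$$

On the two boundary faces, $\zeta=t\mathbf e+i\xi$ with $\Omega^2\le|\xi|^2\le\kappa/2$. Apply (7) to the rectangles that Lemma 4 gives for each $t$. In absolute value, the boundary terms are at most

$$2\rho(2\Omega)^{k-1}\Big(6\mathsf m\,e^{-s_0\Omega^2/2}+e^{-\kappa+s_0\kappa/4}e^{3\rho\sqrt\kappa}\mathsf c\Big)\le\omega\mathsf m+\delta e^{3\rho\sqrt\kappa}\mathsf c .$$

Therefore

$$-q_s(0)\le\big(2\eta e^{-3\rho^2}+\omega\big)\mathsf m+2\delta e^{3\rho\sqrt\kappa}\mathsf c.\tag{11}$$

*Part 4: Summing and iterating.* Return to the original rectangle. The remainder contributes at most $\eta e^{-\rho^2}\mathsf m+\delta\mathsf c$ to $-q_s(0)$. The masses of the pieces sum to at most $\mathsf m$. The costs of the rectangles $(f,b_j,u_j,a)$ sum to at most $2e^{\rho^2}\mathsf c$, and restricting $f$ does not raise a cost. Adding (10) and (11) over the pieces, and using $\rho^2\le\rho\sqrt\kappa$, proves (8).

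By (1), $\mathsf H(s,V,1,\delta')$ holds. Apply (8) $\lfloor\Delta\sqrt\kappa/\rho\rfloor\ge\Delta\sqrt\kappa/(2\rho)$ times. The scale threshold rises by at most $\Delta$, and $\delta$ grows by a factor of at most $e^{5\Delta\kappa}$. The final value of $\eta$ is at most

$$e^{-\Delta\rho\sqrt\kappa/4}+2\omega\le3e^{-2E'}\le e^{-E'},$$

provided that $c_0$ is small. □

### B.3 Proof of Theorem 1

*Part 1: Exponential accuracy.* Let $\Delta_0=s_0/4$ and $E_0=C_0/\Delta_0$. Fix $\epsilon_0$ by Lemma 5. For large $N$, Proposition 6 with $\Delta=\Delta_0$ raises the exponent to $E_1=c\sqrt\kappa$.

Let $\chi_j=2^{j-1}E_1/\kappa$, and let $\chi_*>0$ be a small constant. As long as $\chi_j\le\chi_*$, apply Proposition 6 with $E=\chi_j\kappa$ and $\Delta_j=\chi_j^{1/4}$. The hypotheses hold because

$$\Delta_jE\ge c\kappa^{3/8},\qquad\chi_j^{3/4}\le c_0,\qquad\sum_{j\ge0}\Delta_j\le\frac{s_0}4+7\chi_*^{1/4}\le\frac{s_0}2\le\frac1{20}.$$

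The new exponent is $c_0\chi_j^{7/8}\kappa\ge\chi_{j+1}\kappa$, so the induction continues. It ends with

$$\mathsf H\big(s_0/2,\;1,\;e^{-\chi_*\kappa},\;e^{-\kappa/4}\big).\tag{12}$$

*Part 2: The mixing measure.* Set $s=s_0/2$, which is the variance in Theorem 1. Let $\hat P_g$ be the characteristic function of $P_g$, and let

$$q_g(y)=(2\pi)^{-k}\int_{\mathcal Q}\hat P_g(\xi)e^{s|\xi|^2/2-i\xi\cdot y}d\xi .$$

For each $y$, apply (12) with $f=1$, $a=1$, and $b(g)=\mathbf 1\{q_g(y)<0\}$. Also apply (6) with $f=b=1$. Uniformly in $y$,

$$\mathbb E\,q_g^-(y)\le2e^{-cN},\qquad\mathbb E|q_g(y)|\le B+4.\tag{13}$$

Next consider the high frequencies. Let $\sigma=\sigma(X-\widetilde X)$ for an independent copy $\widetilde X$. Then $\mathbb E|\hat P_g(\xi)|^2\le\mathbb Ee^{-\sigma^2|\xi|^2/2}$, and so

$$\mathbb E\int_{|\xi|>\Omega}|\hat P_g|^2\le C\,\mathbb E\big[\sigma^{-k}e^{-\sigma^2\Omega^2/4}\big]\le Cr^{-k}e^{-r^2\Omega^2/4}+C\sum_{j\ge0}\Big(\frac{2^{j+1}}r\Big)^k(2^je)^{-N}\le Ce^{-cN}.$$

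By Plancherel's theorem, $P_g$ almost surely has a density $p_g$, and $\mathbb E\|p_g-q_g*\phi_s\|_2\le Ce^{-cN}$.

Let $F_g=q_g^+*\phi_s$ and $\widetilde F_g=(q_g^+\mathbf 1\{|y|\le2N\})*\phi_s$. The last bound, (13), and Gaussian tail bounds show that each of

$$\int_{|y|\le3N}|p_g-F_g|,\qquad\int_{|y|\le N}(F_g-\widetilde F_g),\qquad\int_{|y|>3N}\widetilde F_g,\qquad\int_{|y|>N}p_g$$

has expectation at most $Ce^{-cN}$. On $N<|y|\le3N$, we have $0\le\widetilde F_g\le p_g+|p_g-F_g|$. Hence $\mathbb E\|p_g-\widetilde F_g\|_1\le Ce^{-cN}$.

Let $G_g$ be $q_g^+\mathbf 1\{|y|\le2N\}$ normalized to mass one, or any probability measure if this function vanishes. Normalizing at most doubles the error. □

### B.4 The Marginal and Transition Densities

*Proof of Corollary 1.1.* Let $W$ be the $D\times\ell$ matrix with columns $x_{t-\ell+1},\dots,x_t$, and let $X=(I_d\otimes W)/\sqrt{kD}$. Stack the rows of $\sqrt D\,\Theta$ into $g$. Then $\|X\|\le1$, and $Y_t=\sqrt k\,X'g$ up to the order of the coordinates.

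Each $X_0$ in Definition 3 has the form $(I_d\otimes W_0)/\sqrt{kD}$. It satisfies $\|W-W_0\|\le2\sqrt{\ell D}$ and $\sigma(X-X_0)=\sigma(W-W_0)/\sqrt{kD}$.

For a unit vector $\mathbf e\in\mathbb R^\ell$, the density of $W\mathbf e$ is at most $C^D$. For $\ell=2$, this follows by rotating to $(W\mathbf e,W\mathbf e^\perp)$ and integrating the second vector over a ball of radius $\sqrt{2D}$. Hence

$$\Pr\big(|(W-W_0)\mathbf e|\le\epsilon\sqrt D\big)\le(C\epsilon)^D .$$

For $\epsilon\le1$, take a union bound over an $\epsilon$-net of at most $C/\epsilon$ unit vectors. This shows that $X$ is $(L,D-1)$-spread for $D\ge2$, with $L$ depending only on $M$ and $d$. Now apply Theorem 1. □

*Proof of Theorem 2.* Given the $x_t$, each coordinate of $Y_t$ is centered Gaussian with variance at most one. Choose $C_1$ so that $\Pr(|Y_t|>A_T)$, $\sup_{|z|\ge A_T}\phi_s(z)$, and $\int_{|z|\ge A_T}\phi_s$ are all at most $T^{-6}$. Taylor expansion of the exponential shows that, for large $C_2$,

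$$\phi_s\text{ is uniformly within }T^{-6}\text{ of a polynomial of degree at most }J_T\text{ on }|z|\le5A_T.\tag{14}$$

By Markov's inequality, with probability at least $1-1/T$, both $\|p_\Theta-G_\Theta*\phi_s\|_1$ and $\int_{|y|>A_T}p_\Theta$ are at most $T^{-4}$. A Gaussian centered outside a ball puts at least half of its mass outside that ball. Hence $G_\Theta(|\theta|>A_T)\le4T^{-4}$.

Condition $G_\Theta$ on $|\theta|\le A_T$. By Carathéodory's theorem, a probability measure on this ball with at most $\binom{J_T+k}k$ atoms has the same moments up to degree $J_T$. By (14), the two mixtures differ by at most $2T^{-6}$ on $|y|\le2A_T$. Each has mass at most $T^{-6}$ elsewhere. The errors sum to less than $T^{-3}$. □

The same bounds show that *every* mixture $G*\phi_s$ is within $T^{-6}$ of a polynomial of degree at most $J_T$ on $|y|\le2A_T$. Indeed, use (14) for $|\theta|\le3A_T$ and the zero polynomial for other $\theta$. Add $T^{-6}$ to this polynomial and normalize. On the event in Theorem 2, this gives $h(p_\Theta,\mathcal S_T)\le1/T$.

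## Appendix C Convergence Rates

### C.1 Proof of Theorem 3

Fix $\Theta$ in the event of Theorem 2, and write $p=p_\Theta$. Choose $q_0\in\mathcal N$ with $h(p,q_0)\le2\epsilon_T$.

*Part 1: Counting.* We use the volume argument of Compton et al. (2026, Theorem 2). The set $\mathcal S_T$ is compact and convex, with dimension $K\le C(\log T)^k$. For $\eta\ge\epsilon_T$, let $\mathcal B$ be its Hellinger ball of radius $\eta$ around $q_0$, and let $t=(\epsilon_T/4\eta)^2$.

By convexity of $h^2$, for each $q\in\mathcal N\cap\mathcal B$ the set $(1-t)q+t\mathcal B$ lies in $\mathcal B$ and within $\epsilon_T/2$ of $q$. These sets are disjoint, so comparing volumes gives

$$|\mathcal N\cap\mathcal B|\le(4\eta/\epsilon_T)^{2K}.$$

*Part 2: Testing.* Let $q\in\mathcal N$ have $\eta=h(q_0,q)\ge40\epsilon_T$, and put $\psi=\psi_{q_0,q}$. Write $\sqrt{q_0}=v-w$ and $\sqrt q=v+w$. Then $\psi=w/v$, $|w|\le v$, $\int vw=0$, and $\int w^2=\eta^2/2$. Hence

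$$\int\psi q_0=-2\int w^2+\int\frac{w^3}v\le-\frac{\eta^2}2,\qquad\int\psi^2q_0\le2\eta^2 .$$

Since $\|\sqrt p-\sqrt{q_0}\|_2\le\sqrt2\,\eta/20$, Cauchy–Schwarz gives $\int\psi p\le-\eta^2/4$ and $\int\psi^2p\le5\eta^2$.

The $Y_t$ are functions of a stationary Markov chain with mixing time at most $\tau+1$. For such chains and $|\psi|\le1$, Bernstein's inequality (Paulin 2015, Section 3) states that

$$\Pr\Big(\Big|\sum_{t=1}^T\psi(Y_t)-T\,\mathbb E\psi\Big|\ge z\Big)\le2\exp\Big(-\frac{c_\tau z^2}{T\,\mathbb E\psi^2+z}\Big).$$

Thus $q$ beats $q_0$ with probability at most $2e^{-cT\eta^2}$.

*Part 3: Conclusion.* For a large constant $A$, the probability that some $q$ with $h(q_0,q)>A\epsilon_T$ beats $q_0$ is at most

$$\sum_{j\ge0}2\,(2^{j+3}A)^{2K}\exp\big(-c4^jA^2(\log T)^k\big)\le1/T.$$

Outside this event, the criterion of Section 7 is at most $A\epsilon_T$ at $q_0$, and hence at $\tilde p$. One of $\tilde p$ and $q_0$ beats the other, so $h(\tilde p,q_0)\le A\epsilon_T$. Theorem 2 and the triangle inequality give $h(\hat p,p)\le C\epsilon_T$.

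For $\ell=2$, the loss $h_{\rm tr}$ is the Hellinger distance between $p$ and $p(y_0)\hat p(y_1\mid y_0)$. This is at most $h(p,\hat p)$ plus the distance between their $y_0$-marginals, and so at most $2h(p,\hat p)$. □

### C.2 Proof of Theorem 4

The process must be chosen before $\Theta$ is drawn. We therefore hide perturbations that depend on $\Theta$ inside a wider prior that does not. Let $n=\lfloor c_1\log T\rfloor$. Factors written $C^n$ have bases that depend only on $d$, and we choose $c_1$ so that each is at most $T^{1/50}$.

*Part 1: The processes.* Let $\nu$ be the uniform law on the sphere of radius $\sqrt n$ in $\mathbb R^n$. Let $\mathcal V\subset L_2(\nu)$ consist of the mean-zero polynomials of degree at most $n$. The space $\mathcal V^{\otimes\ell}$ has dimension at most $16^n$. By rotation invariance its reproducing kernel is constant on the diagonal, so $\|P\|_\infty\le4^n\|P\|_2$ on this space.

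Take $P\in\mathcal V^{\otimes\ell}$ with $\|P\|_\infty\le1/2$, and generate $z_t$ as follows.

- For $\ell=1$, draw the $z_t$ independently from $(1+P)\nu$.
- For $\ell=2$, cut time into independent blocks of length one or two, with equal probabilities, and use the stationary version. Draw single periods from $\nu$ and pairs from $(1+P)\,\nu\otimes\nu$.

Together with its position in the block, $z_t$ is Markov. It is within $1/6$ of stationarity after three steps. Set

$$x_t=\tfrac14\sqrt{D/n}\,(z_t,0)+\tfrac14w_t,\qquad w_t\sim N(0,I_D)\text{ independent}.$$

Conditioning each $w_t$ on $|w_t|\le3\sqrt D$ puts this process in $\mathcal P_D(2,3)$. It changes the law of the sample and the target densities by at most $(T+1)e^{-2D}$ in total variation. We may therefore ignore the conditioning.

Now $y_t=\Gamma z_t+\varepsilon_t$, where $\Gamma$ has independent $N(0,1/(16n))$ entries and $\varepsilon_t\sim N(0,\Theta\Theta'/16)$. With probability tending to one, the eigenvalues of $16\Gamma\Gamma'$ and $\Theta\Theta'$ lie in $[1/2,2]$. Fix such a $\Theta$. Let $p_0$ be the density of $Y_t$ when $P=0$, and let $\mathcal EP$ be the conditional expectation of $P$ given $Y_t$ under that process.

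Reveal the blocks to the estimator. The informative data are then at most $T+1$ independent draws from $p_0(1+\mathcal EP)$. The target density is $p_0(1+\mathcal EP)$ for $\ell=1$ and $p_0(1+\mathcal EP/3)$ for $\ell=2$. In the second case the $y_0$-marginal does not depend on $P$. So $h_{\rm tr}$ is the Hellinger loss of an estimator of the joint density, and it suffices to bound that loss.

*Part 2: Many directions survive compression.* Let $p$ be a polynomial of degree at most $n$ on $\mathbb R^d$ such that $P(z)=p(\Gamma z)$ has mean zero. Define $p^\dagger(y)=\mathbb E\,p(y+i\varepsilon')$, where $\varepsilon'$ is an independent copy of $\varepsilon_t$. The vector $\varepsilon_t+i\varepsilon'$ is circularly symmetric, so $\mathbb E[p^\dagger(y_t)\mid z_t]=P(z_t)$. With $z_t\sim\nu$, it follows that

$$\|P\|_2^2=\mathbb E[P\,p^\dagger]\le\|\mathcal EP\|_2\,\|p^\dagger\|_2 .$$

The density of $\Gamma z$ is at least $C^{-n}$ on a cube $[-c\sqrt n,c\sqrt n]^d$. Expanding $p$ in the Legendre basis of this cube gives

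$$|p(\zeta)|\le C^n(1+|\zeta|/\sqrt n)^n\|P\|_2\quad\text{for }\zeta\in\mathbb C^d .$$

Since $\mathbb E(1+|y_t+i\varepsilon'|/\sqrt n)^{2n}\le C^n$, we get $\|p^\dagger\|_2\le C^n\|P\|_2$. Hence $\|\mathcal EP\|_2\ge C^{-n}\|P\|_2$.

Take tensor products if $\ell=2$. We obtain $K=\big(\binom{n+d}d-1\big)^\ell\asymp(\log T)^k$ functions $P_j\in\mathcal V^{\otimes\ell}$ such that $\|P_j\|_2\le C^n$ and the $\mathcal EP_j$ are orthonormal in $L_2(p_0)$.

*Part 3: The prior.* Let $P^\circ\sim N(0,T^{-2/3}I)$ on $\mathcal V^{\otimes\ell}$, independently of $\Theta$. Then $\|P^\circ\|_\infty\le1/4$ with probability tending to one. Assign the process with $P=0$ to any $P$ whose supremum norm exceeds $1/2$.

For uniform signs $\iota\in\{\pm1\}^K$, let $P_\iota=\sum_j\iota_jP_j/(6\sqrt T)$. Then $\|P_\iota\|_\infty\le1/4$ and $\|P_\iota\|_2=o(T^{-1/3})$. So, given $\Theta$, the laws of $P^\circ$ and $P^\circ+P_\iota$ differ by $o(1)$ in total variation. It suffices to bound the error under the second law, with $P^\circ$ revealed.

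Flipping one sign changes the law of the data by at most $8(T+1)/(36T)\le1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, any estimate of a sign is wrong with probability at least $1/4$. Hence at least $K/8$ signs are wrong with probability at least $1/7$.

All targets lie between $p_0/2$ and $3p_0/2$. So the squared Hellinger distance between two targets is at least $c/T$ times the number of signs in which they differ. Estimate $\iota$ by the target nearest to the estimator. It follows that the squared loss is at least $cK/T$ with probability at least $1/7-o(1)$. The prior $P^\circ$ does not depend on $\Theta$, so some fixed process has this property. □

### C.3 Proof of Theorem 5

Fix $\Theta$ and $q\in\mathcal G_T$ as in the proof of Theorem 2. At a cost of $T^{-2}$ in probability, we may assume that the data come from $q$. Put $\Lambda_T=(\log T)^{d+1}$.

*Part 1: Prior mass.* Take a grid of mesh $T^{-2}$. Let $U_1,\dots,U_K$ be the cells that contain the means of $q$, and let $w_j$ be their total weights. The masses that $G$ gives to these cells and to the rest of the space are Dirichlet distributed. The parameters of the cells lie in $[T^{-C},1]$, and the last parameter lies in $[\alpha_0/2,\alpha_0]$.

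Consider the vectors $(1-1/T)(w,0)+v/T$, where $v$ is in the simplex and its last coordinate is at least $1/2$. They have volume $(2T)^{-K}/K!$, and the Dirichlet density there is at least $T^{-CK}$. So they have prior probability at least $e^{-C\Lambda_T}$.

For such $G$, we have $G*\phi_s\ge(1-2/T)q$ on $|y|\le2A_T$. All observations lie in this ball with probability at least $1-T^{-5}$. On that event,

$$\int\prod_{t=1}^T\frac{G*\phi_s}{q}(y_t)\,d\Pi(G)\ge e^{-C\Lambda_T}.\tag{15}$$

*Part 2: Tests.* Collapse $\{|y|>2A_T\}$ to one point. This lowers $h^2(G*\phi_s,q)$ by at most $T^{-3}$. By Appendix B.4, all collapsed mixtures lie within $T^{-5}$ in $L_1$ of a linear space of dimension at most $C(\log T)^d$. They are therefore covered by $e^{C\Lambda_T}$ Hellinger balls of radius $1/T$.

A density can be tested against a convex set at Hellinger distance $\eta$ with both error probabilities at most $e^{-T\eta^2}$ (Ghosal and van der Vaart 2017, Appendix D). Combine these tests over the balls that meet the alternative $\{h(G*\phi_s,q)>A\sqrt{\Lambda_T/T}\}$. For large $A$, both error probabilities of the combined test are at most $e^{-A^2\Lambda_T/2}$.

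By (15) and Fubini's theorem, the expected posterior mass of the alternative is at most

$$T^{-5}+(1+e^{C\Lambda_T})e^{-A^2\Lambda_T/2}.$$

This tends to zero for large $A$. Since $h(q,p_\Theta)\le1/T$, the theorem follows. □
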